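\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Hor}{\operatorname{Hor}}
\newcommand{\ann}{\operatorname{ann}}
\newcommand{\re}{\operatorname{Re}}

\title{Lifting Lyapunov functions through quotients of non-linear systems:\\ a local rank criterion and its resonance obstructions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that a smooth control affine system has a quotient which is locally stabilized by a smooth feedback, not necessarily exponentially, and that the equilibrium inputs of the two systems correspond. We ask when a given Lyapunov function of the quotient can be completed, by adding a function that is constant along a connection, to a local Lyapunov function for a closed loop of the original system. The answer depends on the zeros of the quotient, that is, the uncontrollable eigenvalues of the system induced on the fibre over the equilibrium. If no zero is imaginary, the completion exists if and only if the system is smoothly stabilizable, and if and only if the unstable zeros pass the Hautus test. Imaginary zeros are allowed when they pass the same test and are non-resonant, provided that the derivative of the given Lyapunov function is negative to finite order. Under a Sternberg type condition we also solve the partial differential equations of Chingozha, Nyandoro and van Wyk, with their Euclidean damping replaced by a dissipative tensor. A replacement is unavoidable for underactuated quotients of constant input rank. Counterexamples show that, as conditions on spectra, the restrictions on imaginary zeros are sharp for both smooth and analytic systems.
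\end{abstract}

\section{Introduction}
A Lyapunov function that is easy to find for a small model may be very hard to find for the larger system that the model represents. Hierarchical design tries to do the hard work once, on the small model, and then to carry the result upwards. This matters most in critical cases, where the linearization is not stabilizable and linear theory supplies no Lyapunov function. We study when the upward step is possible.

The relation between the two models will be that of a quotient in the sense of Tabuada and Pappas \cite{TP}: a submersion $\phi$ sends trajectories of a system $\Sigma$ to trajectories of a smaller system $\tilde\Sigma$. Chingozha, Nyandoro and van Wyk \cite{CNW} proposed to lift a Lyapunov function $\tilde V$ of $\tilde\Sigma$ to a function $\phi^*\tilde V+V$, where $V$ is constant along an Ehresmann connection and solves a matching equation. Their main theorem asserts that these equations are integrable if the systems are analytic, the connection is flat, and two families of differential identities hold. It does not address positivity of the lifted function, so it does not by itself give stabilizability. It also needs a further compatibility condition (Remark~\ref{rem:source}).

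For linear systems the quotients that preserve stabilizability were characterized by Pappas and Lafferriere \cite{PL}. For non-linear systems the classical result is the minimum phase theorem: stabilizability lifts if the dynamics in the fibre over the equilibrium can be stabilized within that fibre \cite{Vid,BI}. Forwarding \cite{MP,SJK} admits fibre dynamics that are merely stable, and in its standard form relies on local exponential stability of the driving system; see \cite{SAS} for the linear theory behind it. Immersion and invariance \cite{AO} takes a suitable invariant manifold as a hypothesis, and centre manifold design \cite{Aey,HK} treats a critical system directly, without a quotient. Matching equations with prescribed coefficients have been studied in energy shaping. Cheng, Astolfi and Ortega \cite{CAO} characterize their solvability under a constant rank assumption, and \cite{GSZ,Wu} give conditions for a solution with positive definite Hessian.

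Our main result, Theorem~\ref{thm:main}, allows the quotient to be critical and the fibre dynamics to be exponentially unstable at the same time. It requires neither analyticity nor differential identities. Under any one of three hypotheses, the first of which holds whenever no zero is imaginary, a rank test on the linearization is necessary and sufficient both for local smooth stabilizability of $\Sigma$ and for the given $\tilde V$ to lift. Under the third hypothesis the same test gives a solution of the matching equations, of any finite smoothness, whose lift is a strict Lyapunov function. The connection and the damping tensor are then constructed along with $V$, whereas in \cite{CNW} the damping is Euclidean. Theorem~\ref{thm:sharp} determines the spectra for which stabilizability always lifts when $\Sigma$ adds no uncontrollable mode. The answers for smooth and for analytic systems differ. Theorem~\ref{thm:fixed} treats a prescribed connection and damping, and explains why the Euclidean damping has to be given up.

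Several ingredients are borrowed. Stabilizing the deviation from an invariant graph is the idea of \cite{MP,SJK,AO}. Exact and polynomial invariant graphs are used in output regulation \cite{IB,HR}; see \cite{Park} for a recent study of the invariance equation. We also use the damping of \cite{JQ}, the rescaling of Lyapunov functions of \cite{ST}, non-symmetric damping tensors as in \cite{OSME}, and non-resonance conditions modelled on those of Sternberg and Takens \cite{Ste,Tak}.

Section~\ref{sec:prelim} collects the standard facts that we use, and Section~\ref{sec:problem} formulates the problem and defines the zeros. The theorems are stated in Section~\ref{sec:main} and proved in Section~\ref{sec:proof}. Section~\ref{sec:conc} lists what remains open.

\section{Maths preliminaries}\label{sec:prelim}
All statements are local near the origin, and all objects are smooth ($C^\infty$) unless we say otherwise. The number $0$ counts as imaginary. A \emph{sum} of elements of a set is a finite non-empty sum in which repetitions are allowed.

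\subsection{Differential geometry}
Let $\phi:M\to N$ be a submersion.

\begin{definition}
A \textbf{connection} is a distribution $HM$ with $TM=HM\oplus\ker T\phi$. It is \textbf{flat} if it is integrable. The \textbf{horizontal lift} $\Hor Y$ of a vector field $Y$ on $N$ is the section of $HM$ that projects to $Y$.
\end{definition}

Any coordinates $(y,z)$ with $\phi(y,z)=y$ define a flat connection $HM=\ker dz$. For this connection $dV\in\ann(HM)$ means that $V$ depends only on $z$.

\begin{definition}
A vector bundle map $\Delta:T^*M\to TM$ over the identity is \textbf{dissipative} if $\langle\omega,\Delta\omega\rangle\ge0$ for every covector $\omega$, and \textbf{strictly dissipative} if the inequality is strict for $\omega\neq0$. Symmetry is not required.
\end{definition}

\subsection{Invariant manifolds}
Let $X$ be a vector field with $X(0)=0$. A \textbf{centre manifold} is a locally invariant $C^2$ submanifold whose tangent space at $0$ is the spectral subspace of $DX(0)$ for the imaginary eigenvalues. A \textbf{centre-stable manifold} is defined in the same way with the eigenvalues of non-positive real part.

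\begin{theorem}[\cite{Kel,Van}]\label{thm:cm}
If $X$ is $C^l$ with $2\le l<\infty$, it has a centre manifold and a centre-stable manifold of class $C^l$. If $X$ is smooth and $DX(0)$ has no imaginary eigenvalue, the latter is the stable manifold and is smooth.
\end{theorem}

\subsection{Control theory}
A number $\lambda\in\C$ is \textbf{controllable} for a pair of matrices $(A,B)$ if $[A-\lambda I,\ B]$ has full row rank. This is the Hautus test. Otherwise $\lambda$ is an \textbf{uncontrollable eigenvalue}. Uncontrollable eigenvalues belong to the spectrum of every $A+BK$, and the remaining eigenvalues can be assigned freely by the choice of $K$.

A \textbf{strict Lyapunov function} for $X$ is a positive definite function $U$ such that $dU(X)$ is negative definite.

\begin{theorem}\label{thm:facts}
\leavevmode
\begin{enumerate}
\item \cite{Vid} The origin is asymptotically stable for a $C^1$ cascade $\dot y=G(y)$, $\dot a=R(y,a)$ if it is so for $G$ and for $R(0,\cdot)$.
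\item \cite{Mas} If the origin is asymptotically stable for a smooth field $X$, then $X$ has a smooth strict Lyapunov function.
\item \cite{KZ} In that case $-X$ has index $1$ at the origin.
\item ({\L}ojasiewicz, see \cite{BM}) If $W$ is analytic and negative definite, then $W(y)\le-c|y|^{2d}$ near $0$ for some $c>0$ and some integer $d\ge1$.
\end{enumerate}
\end{theorem}

\begin{lemma}\label{lem:minorant}
For every non-decreasing $\gamma:(0,\infty)\to(0,\infty)$ there is a smooth function $\gamma_0$ on $\R$ that vanishes on $(-\infty,0]$ and satisfies $0<\gamma_0\le\gamma$ on $(0,\infty)$.
\end{lemma}

\begin{proof}
Let $\chi(t)=\exp(-1/t)$ for $t>0$ and $\chi(t)=0$ otherwise. Every derivative of $\chi$ is bounded, so we can take $\gamma_0(t)=\sum_{j\ge1}2^{-j}\gamma(1/j)\chi(t-1/j)$.
\end{proof}

\section{Problem statement}\label{sec:problem}
We work in the setting of \cite{CNW}, written in coordinates.

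\begin{problem}\label{prob}
Consider the systems
\[
\Sigma:\ \dot x=f_0(x)+f(x)u,\qquad \tilde\Sigma:\ \dot y=g_0(y)+g(y)\tilde v,
\]
with $x=(y,z)\in M=\R^n\times\R^{m-n}$, $u\in\R^r$ and $\tilde v\in\R^s$. Put $\phi(y,z)=y$ and assume the following.
\begin{enumerate}
\item The matrix $f$ has rank $r$. We write $\mathcal C$ for the distribution spanned by its columns.
\item $\tilde\Sigma$ is a quotient of $\Sigma$: we have $T\phi(f_0+fu)=g_0+g(\varphi+\beta u)$ for maps $\varphi(x)$ and $\beta(x)$, where $\beta$ has rank $s$.
\item A feedback $\alpha(y)$ and a strict Lyapunov function $\tilde V$ for $\tilde g=g_0+g\alpha$ are given. We write $W=d\tilde V(\tilde g)$.
\item There is an input $u_0$ with $f_0(0)+f(0)u_0=0$ and $\varphi(0)+\beta(0)u_0=\alpha(0)$.
\end{enumerate}
Decide whether $\Sigma$ is locally asymptotically stabilizable at the origin and, if it is, build a Lyapunov function from $\tilde V$.
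\end{problem}

Assumption 4 makes precise that the two equilibria correspond. Its second equation follows from the first when $g(0)$ is injective.

\begin{proposition}
After an invertible affine change of inputs, $\Sigma$ has the form
\begin{equation}\label{eq:nf}
\dot y=\tilde g(y)+g(y)v,\qquad \dot z=F_0(y,z)+F_1(y,z)v+F_2(y,z)w,
\end{equation}
with $v\in\R^s$, $w\in\R^{r-s}$ and $F_0(0,0)=0$.
\end{proposition}

\begin{proof}
Complete the rows of $\beta(0)$ to a basis by the rows of a constant matrix $\beta'$. Put $v=\varphi(x)+\beta(x)u-\alpha(y)$ and $w=\beta'(u-u_0)$. At $x=0$ the input $u_0$ becomes $(v,w)=0$.
\end{proof}

Let $(A,B)$ be the linearization of \eqref{eq:nf} at the origin. We say that $\lambda$ is \textbf{controllable in $\Sigma$} if it is controllable for $(A,B)$. The eigenvalues of $\tilde A=D\tilde g(0)$ have non-positive real parts, and we denote the set of imaginary ones by $\Lambda$.

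\begin{definition}
The \textbf{fibre system} is $\dot z=F_0(0,z)+F_2(0,z)w$. The \textbf{zeros} of the quotient are the uncontrollable eigenvalues of its linearization $(\partial_zF_0(0),F_2(0))$. They form a set $Z$.
\end{definition}

Thus a zero cannot be moved by the inputs $w$ that act within the fibres. It may still be controllable in $\Sigma$, through the inputs $v$ that the quotient is already using.

\section{Main result}\label{sec:main}
Following \cite{CNW}, we look for a Lyapunov function $V^*=\phi^*\tilde V+V$ with $V(0)=0$, and for a closed loop of the form
\[
\Sigma^{\rm target}=\Hor\tilde g-\Delta\,dV^*.
\]
The function $V$ is required to solve
\begin{gather}
dV\in\ann(HM),\label{eq:pde1}\\
\Hor\tilde g-\Delta\,dV^*-f_0\in\mathcal C.\label{eq:pde2}
\end{gather}
The equations of \cite{CNW} are the case in which $\Delta$ is the identity matrix. Equation \eqref{eq:pde2} says that the target is a closed loop of $\Sigma$, and \eqref{eq:pde1} gives
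\begin{equation}\label{eq:decay}
dV^*(\Sigma^{\rm target})=W-\langle dV^*,\Delta\,dV^*\rangle.
\end{equation}

We consider three alternative hypotheses.
\begin{itemize}
\item[(A)] The fibre system has a smooth feedback $w=\kappa(z)$, with $\kappa(0)=0$, for which the origin is asymptotically stable on a centre-stable manifold of the closed loop.
\item[(B)] $W(y)\le-c|y|^{2d}$ for some $c>0$ and some integer $d\ge1$. Every imaginary zero is controllable in $\Sigma$ and is not a sum of at most $d$ elements of $\Lambda$.
\item[(C)] Every imaginary zero is controllable in $\Sigma$, and no zero is a sum of eigenvalues of $\tilde A$. If $\Lambda\ne\emptyset$, no zero has the same real part as such a sum.
\end{itemize}
Hypothesis (A) holds whenever no zero is imaginary, since a linear $\kappa$ then makes the origin hyperbolic. It also holds in the minimum phase case, where the fibre system is smoothly stabilizable.

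\begin{theorem}\label{thm:main}
In Problem~\ref{prob}, suppose that one of {\rm(A)}, {\rm(B)} and {\rm(C)} holds. Then the following are equivalent.
\begin{enumerate}
\item[\rm(i)] $\Sigma$ is locally asymptotically stabilizable by a $C^1$ feedback.
\item[\rm(ii)] Every zero with positive real part is controllable in $\Sigma$.
\item[\rm(iii)] There are a flat connection, a solution $V\ge0$ of \eqref{eq:pde1} and a feedback, all smooth, such that $V^*=\phi^*\tilde V+V$ is a strict Lyapunov function for the closed loop.
\end{enumerate}
Under {\rm(C)} they are also equivalent to the following.
\begin{enumerate}
\item[\rm(iv)] For every integer $l\ge2$ there are a flat connection, a dissipative $\Delta$ and a solution $V$ of both \eqref{eq:pde1} and \eqref{eq:pde2}, all of class $C^l$, such that $V^*$ is a strict Lyapunov function for $\Sigma^{\rm target}$.
\end{enumerate}
The objects in {\rm(iv)} can be taken smooth if $\Lambda=\emptyset$, and $\Delta$ can be taken strictly dissipative if $g(0)$ has rank $n$.
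\end{theorem}

The function $\tilde V$ is used as given, without rescaling. Under (A) or (C) it may even vanish to infinite order.

\begin{example}\label{ex}
Take the quotient $\dot y_1=y_1y_2$, $\dot y_2=\tilde v$, whose linearization is not stabilizable. Put $\xi=y_2+y_1^2$, $\alpha=-\xi-y_1^2-2y_1^2y_2$ and $\tilde V=(y_1^2+\xi^2)/2$. Then $W=-y_1^4-\xi^2$ and $\Lambda=\{0\}$. Obtain $\Sigma$ by appending
\[
\dot z=\lambda z+y_2+\rho(y,z),
\]
where $z$ is real or complex according as $\lambda$ is real or not, and $\rho=O(|x|^2)$ is an arbitrary smooth function. For every $\lambda\ne0$ the zeros $\lambda,\bar\lambda$ are controllable in $\Sigma$, and (A) or (B) holds. So $\Sigma$ is stabilizable and $\tilde V$ lifts. For $\re\lambda>0$ the fibre system is exponentially unstable, and (C) holds as well. For $\lambda=0$ and $\rho=0$ the function $y_1\exp(-z)$ is constant along all trajectories, so $\Sigma$ is not stabilizable.
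\end{example}

The failure at $\lambda=0$ is an instance of a general obstruction. Say that $\Sigma$ \textbf{adds no uncontrollable mode} if $(A,B)$ and $(\tilde A,g(0))$ have the same uncontrollable eigenvalues in the closed right half-plane, with the same multiplicities.

\begin{theorem}\label{thm:sharp}
Let $\Lambda_0\subset\ii\R$ and $Z_0\subset\C$ be finite sets, closed under conjugation. Consider the instances of Problem~\ref{prob}, in all dimensions, in which $\Lambda=\Lambda_0$, $Z=Z_0$ and $\Sigma$ adds no uncontrollable mode.
\begin{enumerate}
\item $\Sigma$ is smoothly stabilizable in all these instances if and only if $\Lambda_0=\emptyset$ or $Z_0\cap\ii\R=\emptyset$.
\item $\Sigma$ is smoothly stabilizable in all those with analytic data, including $\alpha$ and $\tilde V$, if and only if no element of $Z_0$ is a sum of elements of $\Lambda_0$.
\end{enumerate}
When either condition fails, there is an instance of the corresponding class with initial states arbitrarily near the origin that no open-loop control steers asymptotically to the origin. In the second case the instance is polynomial.
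\end{theorem}

Finally, suppose that a smooth connection, flat or not, and a smooth $\Delta$ are prescribed. Let $\omega^1,\dots,\omega^{m-r}$ be a frame of $\ann(\mathcal C)$. Equations \eqref{eq:pde1} and \eqref{eq:pde2} say that $YV^*=b$ for each of the pairs
\begin{equation}\label{eq:pairs}
(Y,b)=\Big(\Hor\frac{\partial}{\partial y^i},\ \frac{\partial\tilde V}{\partial y^i}\Big),\qquad (Y,b)=\big(\Delta^{T}\omega^j,\ \omega^j(\Hor\tilde g-f_0)\big).
\end{equation}
Let $\mathcal L$ be the real Lie algebra that these pairs generate under the bracket $[(Y,b),(Y',b')]=([Y,Y'],Yb'-Y'b)$. Put $E_x=\{Y(x):(Y,b)\in\mathcal L\}$.

\begin{theorem}\label{thm:fixed}
In Problem~\ref{prob}, let the connection and $\Delta$ be prescribed.
\begin{enumerate}
\item If $\Delta$ is strictly dissipative and $g$ has constant rank less than $n$, then \eqref{eq:pde1}--\eqref{eq:pde2} have no $C^1$ solution with $V^*$ positive definite.
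\item Suppose that $E$ has constant rank. A smooth solution exists if and only if
\begin{equation}\label{eq:compat}
Y(x)=0\ \Longrightarrow\ b(x)=0\qquad\text{for all }(Y,b)\in\mathcal L\text{ and all }x\text{ near }0.
\end{equation}
In that case take coordinates $(x',x'')$, centred at $0$, in which the leaves of $E$ are $x''=\mathrm{const}$. Let $U_0$ be the unique solution $V^*$ that vanishes on $x'=0$. There is a smooth solution with $V^*$ positive definite if and only if, for some $C>0$ and all small $x'\ne0$,
\begin{equation}\label{eq:pos}
U_0(x',0)>0\qquad\text{and}\qquad|\partial_{x''}U_0(x',0)|^2\le C\,U_0(x',0).
\end{equation}
\end{enumerate}
\end{theorem}

Condition \eqref{eq:compat} is the criterion of \cite{CAO}, applied to both equations together. Condition \eqref{eq:pos} extends the Hessian tests of \cite{GSZ,Wu} to degenerate minima.

\begin{remark}\label{rem:source}
Flatness and the two families of identities in the main theorem of \cite{CNW} say that the brackets within each of the two families \eqref{eq:pairs} vanish. They impose nothing on the mixed brackets, and the theorem fails as stated. Take the double integrator $\dot y=u$, $\dot z=y$, with quotient $\dot y=\tilde v$, $\alpha=-y$, $\tilde V=y^2/2$, $HM=\ker dz$ and $\Delta=I$. The connection is flat. The identities hold because they are antisymmetric in two indices that take only $m-r=1$ value. But the equations read $\partial_yV=0$ and $\partial_zV=-y$, which are incompatible. Theorem~\ref{thm:main}(iv) does apply to this system.
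\end{remark}

\section{Proof}\label{sec:proof}
We first close the loop of the quotient, which turns $\Sigma$ into a cascade. We then find an invariant, or nearly invariant, graph on which the cascade is stable, and use the inputs a second time to make the graph attractive. Sections~\ref{sec:setup}--\ref{sec:pde} prove Theorem~\ref{thm:main}. The last two subsections prove Theorems~\ref{thm:sharp} and~\ref{thm:fixed}.

\subsection{Setting up the cascade}\label{sec:setup}
Each of (iii) and (iv) implies (i). The implication (i)$\Rightarrow$(ii) is Brockett's linear condition \cite{Bro}: a stabilizing feedback for \eqref{eq:nf} vanishes at $0$ because $f(0)$ is injective, so the closed loop has linearization $A+BK$, which cannot have an eigenvalue with positive real part. From now on we assume (ii).

For $\varepsilon>0$ put $\ell=g^T\nabla\tilde V$ and $G=\tilde g-\varepsilon g\ell$. Then
\begin{equation}\label{eq:damp}
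d\tilde V(G)=W-\varepsilon|\ell|^2,
\end{equation}
so the origin is asymptotically stable for $G$.

\begin{lemma}\label{lem:damp}
Every eigenvalue of $DG(0)$ has negative real part or lies in $\Lambda$. Under {\rm(C)} one can choose $\varepsilon$ so that no zero is a sum of eigenvalues of $DG(0)$ and, if $\Lambda\neq\emptyset$, no zero has the real part of such a sum.
\end{lemma}

\begin{proof}
Stability excludes positive real parts. Let $P$ be the Hessian of $\tilde V$ at $0$ and let $\tilde B=g(0)$, so that $DG(0)=\tilde A-\varepsilon\tilde B\tilde B^TP$. The quadratic part of $W\le0$ gives $y^TP\tilde Ay\le0$ for all $y$. If $\zeta\in\C^n$ is an eigenvector of $DG(0)$ with imaginary eigenvalue $\mu$, then
\[
0=\re(\mu\,\bar\zeta^TP\zeta)=\re(\bar\zeta^TP\tilde A\zeta)-\varepsilon|\tilde B^TP\zeta|^2.
\]
Both terms on the right are non-positive. Hence $\tilde B^TP\zeta=0$ and $\tilde A\zeta=\mu\zeta$.

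By Puiseux's theorem the eigenvalues of $DG(0)$ can be labelled by functions $\mu_i(\varepsilon)$ that are continuous on some $[0,\varepsilon_0)$ and analytic on $(0,\varepsilon_0)$. We must avoid the roots of countably many functions $\lambda-\mu_{i_1}(\varepsilon)-\dots-\mu_{i_j}(\varepsilon)$ with $\lambda\in Z$, or of their real parts if $\Lambda\ne\emptyset$. By (C) none of these vanishes at $\varepsilon=0$, so each has at most countably many roots in $(0,\varepsilon_0)$.
\end{proof}

Given a smooth $\kappa$ with $\kappa(0)=0$, substitute
\begin{equation}\label{eq:prefb}
v=-\varepsilon\ell(y)+v',\qquad w=\kappa(z)+w',\qquad u'=(v',w')
\end{equation}
in \eqref{eq:nf}. The drift becomes a cascade $X=(G(y),F(y,z))$. Since $\ell(0)=0$, the field $F(0,\cdot)$ is the fibre system closed by $\kappa$.

\begin{lemma}\label{lem:hautus}
Every $\lambda$ with $\re\lambda>0$ is controllable in $\Sigma$. Moreover, let $e$ be a vector-valued $C^2$ submersion with $e(0)=0$ and
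\[
\dot e=A_e(x)e+B_e(x)u'+O(|x|^2),
\]
where $A_e$ and $B_e$ are continuous. Then every number that is controllable in $\Sigma$ is controllable for $(A_e(0),B_e(0))$.
\end{lemma}

\begin{proof}
Let $(p_y,p_z)$ be a left eigenvector of $A$ that annihilates $B$. If $p_z\ne0$ its eigenvalue is a zero, and if $p_z=0$ it is an eigenvalue of $\tilde A$. With (ii) this gives the first claim.

For the second, we have $De(0)DX(0)=A_e(0)De(0)$ and $De(0)B=B_e(0)$. If $p$ is a left eigenvector of $A_e(0)$ that annihilates $B_e(0)$, then $p\,De(0)$ is a left eigenvector of $DX(0)$ that annihilates $B$. Since $DX(0)$ has the form $A+BK$, it is also a left eigenvector of $A$, with the same eigenvalue.
\end{proof}

\subsection{Splitting the fibre}\label{sec:split}
Centre-stable manifolds are in general neither unique nor smooth. Stability removes both defects. Facts of this kind are known \cite{Sij}, and we prove the version that we need.

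\begin{lemma}\label{lem:cs}
Suppose that the origin is asymptotically stable on a centre-stable manifold $\mathcal S$ of a smooth vector field. Then near $0$ the manifold $\mathcal S$ is smooth and agrees with every other centre-stable manifold.
\end{lemma}

\begin{proof}
Take linear coordinates $(\xi,b)$ along the centre-stable and unstable subspaces, and let $\mathcal S'=\{b=h(\xi)\}$ be any centre-stable manifold. By invariance, $e=b-h(\xi)$ satisfies $\dot e=A_e(x)e$, where $A_e$ is continuous and $A_e(0)$ is the unstable block. So some positive definite quadratic form in $e$ grows exponentially along orbits near $0$. A forward orbit that stays in a small ball therefore lies in $\mathcal S'$. By stability a neighbourhood of $0$ in $\mathcal S$ lies in $\mathcal S'$. Both manifolds are graphs over $\xi$, so they agree near $0$.

By Theorem~\ref{thm:cm}, for each $l$ some neighbourhood $O_l$ of $0$ in $\mathcal S$ is $C^l$. Fix a neighbourhood $O$ of $0$ in $\mathcal S$ whose forward orbits stay in $\mathcal S$ and tend to $0$. For $x\in O$ and large $T$, the time $T$ flow is a smooth local diffeomorphism that carries a neighbourhood of $x$ in $\mathcal S$ onto an open subset of $O_l$. Thus $O$ is $C^l$ for every $l$.
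\end{proof}

\begin{proposition}\label{prop:split}
Assume {\rm(A)} or {\rm(B)} and take $\varepsilon=1$. For a suitable $\kappa$ there are smooth coordinates $(y,a,e)$, centred at $0$, in which
\begin{equation}\label{eq:split}
\begin{aligned}
\dot y&=G(y)+g(y)v',\\
\dot a&=R(y,a,e)+R_1(x)u',\\
\dot e&=A_e(x)e+B_e(x)u'+\rho(y,a),
\end{aligned}
\end{equation}
and $(A_e(0),B_e(0))$ is controllable. Under {\rm(A)}, $\rho=0$ and the origin is asymptotically stable for $R(0,\cdot,0)$. Under {\rm(B)}, $\rho=O(|(y,a)|^{d+1})$ and $\partial_aR(0)$ is Hurwitz. Either of $a$ and $e$ may be absent.
\end{proposition}

\begin{proof}
Under (A) use the given $\kappa$. Under (B) use a linear $\kappa$ that puts all assignable eigenvalues of the fibre system in the open left half-plane. Split $z=(a,b)$ linearly so that $\partial_zF(0)=\operatorname{diag}(A_a,A_b)$. Under (A) the block $A_b$ carries the eigenvalues with positive real part. Under (B) it carries those with non-negative real part, all of which are zeros. In both cases the eigenvalues of $A_b$ are controllable in $\Sigma$.

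Put $\xi=(y,a)$ and write $X=(X_\xi,X_b)$. Then $X_\xi=L\xi+O(|x|^2)$, where $L$ is block triangular with diagonal blocks $DG(0)$ and $A_a$. For any smooth $h$ with $h(0)=0$, the coordinate $e=b-h(\xi)$ gives \eqref{eq:split} with
\[
\rho(\xi)=X_b(\xi,h(\xi))-Dh(\xi)X_\xi(\xi,h(\xi)).
\]
Since $\partial_bX_\xi(0)=0$, we have $A_e(0)=A_b$ and $\partial_aR(0)=A_a$. If $\rho=O(|\xi|^2)$, Lemma~\ref{lem:hautus} shows that $(A_e(0),B_e(0))$ is controllable. It remains to choose $h$.

Under (A) the unstable subspace of $DX(0)$ is the $b$-subspace, so a centre-stable manifold of $X$ is a graph $b=h(y,a)$. Its intersection with $y=0$ is a centre-stable manifold of $F(0,\cdot)$. By (A) and Lemma~\ref{lem:cs}, the origin is asymptotically stable on this intersection. The flow on the whole graph is a cascade driven by $G$, so it is asymptotically stable by Theorem~\ref{thm:facts}(1). Lemma~\ref{lem:cs}, now applied to $X$, shows that $h$ is smooth. Invariance gives $\rho=0$.

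Under (B) take $h=h_1+\dots+h_d$, where $h_j$ is a homogeneous polynomial map of degree $j$. The part of $\rho$ of degree $j\le d$ is
\[
A_bh_j(\xi)-Dh_j(\xi)L\xi+(\text{terms determined by }X\text{ and }h_1,\dots,h_{j-1}).
\]
The linear operator acting on $h_j$ has eigenvalues $\lambda-\nu_1-\dots-\nu_j$, where $\lambda$ is an eigenvalue of $A_b$ and the $\nu_i$ are eigenvalues of $L$. We have $\re\lambda\ge0\ge\re\nu_i$, so such a number can vanish only if $\lambda$ and all the $\nu_i$ are imaginary. In that case the $\nu_i$ lie in $\Lambda$, by Lemma~\ref{lem:damp} and because $A_a$ is Hurwitz, and (B) excludes the equality. So $h_1,\dots,h_d$ can be chosen in turn to make $\rho=O(|\xi|^{d+1})$.
\end{proof}

\subsection{Lyapunov function}\label{sec:lyap}
We prove (iii) under (A) or (B). In the coordinates of Proposition~\ref{prop:split} take the flat connection $HM=\ker da\cap\ker de$. Every function of $(a,e)$ solves \eqref{eq:pde1}.

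Choose $K$ so that $A_e(0)+B_e(0)K$ is Hurwitz, and apply $u'=Ke$, written $v'=K_1e$, $w'=K_2e$. There is a symmetric $Q>0$ with $e^TQ(A_e(x)+B_e(x)K)e\le-|e|^2$ near $0$. Using \eqref{eq:damp} we obtain
\[
\frac{d}{dt}\,e^TQe\le-|e|^2+\|Q\|^2|\rho|^2,\qquad
\frac{d}{dt}\tilde V=W-|\ell|^2+\ell^TK_1e\le W+\tfrac14|K_1e|^2.
\]
Put $k=1+\|K_1\|^2/4$, $\eta=(y,e)$ and $\omega_1(\eta)=|e|^2-W(y)$. Then $\omega_1$ is positive definite and
\begin{equation}\label{eq:V1}
\frac{d}{dt}\big(\tilde V+k\,e^TQe\big)\le-\omega_1(\eta)+k\|Q\|^2|\rho|^2.
\end{equation}
In the closed loop $\dot a=R(0,a,0)+O(|\eta|)$. We add a function of $a$, which is omitted if $a$ is absent.

\emph{Case} (A). Here $\rho=0$. Let $U(a)$ be a smooth strict Lyapunov function for $R(0,\cdot,0)$. On a small closed ball $O$ about the origin,
\[
\dot U\le-\omega_2(a)+C|\eta|\qquad\text{and}\qquad C|\eta|\le1,
\]
where $\omega_2$ is continuous and positive definite. For $t>0$ put
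\[
\gamma(t)=\min\Big\{1,\ \inf\big\{\tfrac12\omega_1(\eta):\ x\in O,\ U(a)\ge t,\ 2C|\eta|\ge\omega_2(a)\big\}\Big\},
\]
with $\inf\emptyset=\infty$. The infimum is over a compact set on which $\eta\neq0$, so $\gamma$ is positive. It is also non-decreasing. Take $\gamma_0$ from Lemma~\ref{lem:minorant} and set
\[
V=k\,e^TQe+\int_0^{U(a)}\gamma_0(t)\,dt.
\]
Where $2C|\eta|<\omega_2(a)$, we have $\gamma_0(U)C|\eta|\le\frac12\gamma_0(U)\omega_2$. Elsewhere $\gamma_0(U)C|\eta|\le\gamma_0(U)\le\frac12\omega_1$. Hence \eqref{eq:V1} gives
\[
\dot V^*\le-\tfrac12\omega_1(\eta)-\tfrac12\gamma_0(U(a))\,\omega_2(a),
\]
which is negative definite.

\emph{Case} (B). Since $\partial_aR(0)$ is Hurwitz, there is a positive definite quadratic form $U(a)$ with $\dot U\le-|a|^2+C|a||\eta|$ near $0$. Young's inequality and (B) give positive constants with
\[
\frac{d}{dt}U^d\le-c_1|a|^{2d}+C_1|\eta|^{2d},\qquad\omega_1(\eta)\ge c_2|\eta|^{2d}.
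\]
Set $V=k\,e^TQe+\delta\,U(a)^d$ with $\delta=c_2/(2C_1)$. By \eqref{eq:V1},
\[
\dot V^*\le-\tfrac12c_2|\eta|^{2d}-\delta c_1|a|^{2d}+O(|x|^{2d+2}),
\]
which is negative definite near $0$.

In both cases $V\ge0$ is smooth and $V^*$ is positive definite. This proves (iii) under (A) or (B).

\subsection{Solving the partial differential equation}\label{sec:pde}
For (iv) we need an exactly invariant graph over $y$ alone, so the stable directions of the fibre must be dealt with too. The next lemma does this by a substitution that moves the spectrum of the fibre to the right.

\begin{lemma}\label{lem:section}
Let $(G(y),F(y,z))$ be a smooth vector field vanishing at $0$, and let the eigenvalues of $DG(0)$ have non-positive real parts. Suppose that no eigenvalue of $\partial_zF(0)$ is a sum of eigenvalues of $DG(0)$. If $DG(0)$ has an imaginary eigenvalue, suppose also that none has the real part of such a sum. Then for every finite $l$ there is a $C^l$ map $\sigma$ with
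\begin{equation}\label{eq:inv}
\sigma(0)=0,\qquad D\sigma(y)G(y)=F(y,\sigma(y)).
\end{equation}
If $DG(0)$ has no imaginary eigenvalue, $\sigma$ can be taken smooth.
\end{lemma}

\begin{proof}
Straighten a centre manifold of $G$ of high finite smoothness. This gives coordinates $y=(y_c,y_s)$ in which
\[
\dot y_c=G_c(y),\qquad\dot y_s=L(y)y_s,
\]
and the eigenvalues of $L(0)$ are those of $DG(0)$ with negative real part. If there is no imaginary eigenvalue, $y_c$ is absent and we put $h=0$ below.

If $y_c$ is present, the hypothesis implies that $\partial_zF(0)$ has no imaginary eigenvalue. A centre manifold of the system restricted to $y_s=0$ is then a graph $z=h(y_c)$. If $y_s$ is absent, $\sigma=h$ solves \eqref{eq:inv}. Otherwise we look for
\[
\sigma(y)=h(y_c)+\Xi(y)\,y_s,
\]
with an unknown matrix function $\Xi$. Regard $\Xi$ for the moment as an independent variable. By the invariance of $h$ and Hadamard's lemma,
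\[
F\big(y,h(y_c)+\Xi y_s\big)-Dh(y_c)G_c(y)=J(y,\Xi)\,y_s,
\]
where $J(0,\Xi)=\partial_zF(0)\,\Xi+J_0$ for a constant matrix $J_0$. So \eqref{eq:inv} follows from
\begin{equation}\label{eq:step}
D\Xi(y)G(y)=J(y,\Xi(y))-\Xi(y)L(y).
\end{equation}
At $y=0$ the right side is affine in $\Xi$. Its linear part $\Xi\mapsto\partial_zF(0)\Xi-\Xi L(0)$ has eigenvalues $\lambda-\mu$, where $\lambda$ is an eigenvalue of $\partial_zF(0)$ and $\mu$ is one of $L(0)$. These numbers are non-zero, so after a translation of $\Xi$ the right side vanishes at the origin. They also satisfy the hypotheses of the lemma again, because adding $\mu$ to a sum of eigenvalues gives another such sum.

Thus \eqref{eq:step} is a problem of the form \eqref{eq:inv} in which the least real part of the fibre spectrum has increased by at least $\min_\mu|\re\mu|>0$. After a number of steps that depends only on the spectra, all real parts are positive. A centre-stable manifold of the last system is then a graph over $y$, and it solves the last problem. Substituting back gives $\sigma$.

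Each step loses at most two derivatives, so $\sigma$ is $C^l$ if we start with enough smoothness. If $y_c$ is absent, every step is smooth and the last manifold is a stable manifold, so $\sigma$ is smooth.
\end{proof}

Assume (C) and choose $\varepsilon$ by Lemma~\ref{lem:damp}. Choose a linear $\kappa$ that gives the assignable eigenvalues of the fibre system negative real parts, different from the countably many real parts of sums of eigenvalues of $DG(0)$. Lemma~\ref{lem:section} provides $\sigma$ of class $C^{l+1}$. With $e=z-\sigma(y)$ the system becomes
\[
\dot y=G(y)+g(y)v',\qquad\dot e=A_e(x)e+B_e(x)u',
\]
where $A_e$ and $B_e$ are $C^l$ and $A_e(0)=\partial_zF(0)$. The eigenvalues of $A_e(0)$ in the closed right half-plane are zeros, and they are controllable in $\Sigma$ by (ii) and (C). By Lemma~\ref{lem:hautus} there is a $K$ such that $A_K=A_e+B_eK$ is Hurwitz at $0$. Let $K_1$ be the block of $K$ that produces $v'$. Choose a symmetric $S>0$ with $q^TA_K(x)Sq\le-|q|^2$ for all $q$ and all small $x$.

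Take $HM=\ker de$ and $k>\|K_1S\|^2/\varepsilon$. Writing covectors in the coordinates $(y,e)$ as $(p,q)$, define
\[
V=\frac k2\,e^TS^{-1}e,\qquad
\Delta(p,q)=\Big(\varepsilon gg^Tp-\frac1k\,gK_1Sq,\ -\frac1kA_KSq\Big).
\]
Then \eqref{eq:pde1} holds and $V^*$ is positive definite. We have $dV^*=(\nabla\tilde V,kS^{-1}e)$ and $\Hor\tilde g=(\tilde g,0)$, so
\[
\Sigma^{\rm target}=(G+gK_1e,\ A_Ke).
\]
This is the closed loop for $u'=Ke$, which proves \eqref{eq:pde2}. By Young's inequality and the choice of $k$,
\[
\langle(p,q),\Delta(p,q)\rangle\ge\varepsilon|g^Tp|^2-\frac{\|K_1S\|}{k}|g^Tp||q|+\frac{|q|^2}{k}\ge\frac\varepsilon2|g^Tp|^2+\frac{|q|^2}{2k}.
\]
Hence $\Delta$ is dissipative, and strictly so if $g(0)$ has rank $n$. By \eqref{eq:decay}, $\dot V^*\le W-\frac k2|S^{-1}e|^2$, which is negative definite. This proves (iv).

If $\Lambda=\emptyset$, all these objects can be taken smooth, and they also give (iii). If $\Lambda\ne\emptyset$, then (C) excludes imaginary zeros, so (A) holds and (iii) was proved in Section~\ref{sec:lyap}. This completes the proof of Theorem~\ref{thm:main}.\qed

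\subsection{Resonant zeros}
We prove Theorem~\ref{thm:sharp}, beginning with sufficiency. A zero in the closed right half-plane that is not in $\Lambda$ is not an eigenvalue of $\tilde A$. Since $\Sigma$ adds no uncontrollable mode, such a zero is controllable in $\Sigma$. In particular (ii) holds. If $Z_0\cap\ii\R=\emptyset$, then (A) holds. If $\Lambda_0=\emptyset$, replace $\tilde V$ by a quadratic Lyapunov function of $\tilde A$, and (B) holds with $d=1$. If the data are analytic and no zero is a sum of elements of $\Lambda_0$, then (B) holds by Theorem~\ref{thm:facts}(4). In each case Theorem~\ref{thm:main} applies.

If either condition fails, then $\Lambda_0\ne\emptyset$ and there is an imaginary $\lambda\in Z_0$. Let $\mu_1,\dots,\mu_k$ list all the elements of $\Lambda_0$, with repetitions to be specified. Take states $q\in\C^k$ and $p,z\in\C^{Z_0}$, put $\varrho=|q|$, and consider the real system
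\begin{equation}\label{eq:counter}
\begin{aligned}
\dot q_i&=\big(\mu_i+\ii\,\Omega_i(\varrho)+|p|^2-\delta(\varrho)\big)q_i&&(1\le i\le k),\\
\dot p&=u,\\
\dot z_\nu&=\nu z_\nu+p_\nu+\rho_\nu(q)&&(\nu\in Z_0).
\end{aligned}
\end{equation}
Here $\Omega_i$ and $\delta$ are real and vanish at $0$, and $\delta(\varrho)>0$ for $\varrho>0$. Also $\rho_\lambda=O(\varrho^2)$, and $\rho_\nu=0$ for $\nu\ne\lambda$.

The quotient has state $y=(q,p)$. With $\alpha=-p$ and $\tilde V=\varrho^2+|p|^2$ we get
\[
W=-2\delta(\varrho)\varrho^2-2(1-\varrho^2)|p|^2,
\]
which is negative definite near $0$. We have $\Lambda=\Lambda_0$ and $Z=Z_0$. The linearization of \eqref{eq:counter} is the direct sum of the $q$-block and a controllable $(p,z)$-block, so no uncontrollable mode is added.

Take any initial state with $|q_1|=\dots=|q_k|>0$, and any control. The moduli $|q_i|$ remain equal and positive, and $\dot\varrho/\varrho=|p|^2-\delta(\varrho)$. Suppose that on some time interval
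\begin{equation}\label{eq:lock}
\rho_\lambda(q(t))=H(\varrho(t))\exp(\lambda t+\ii\theta),\qquad H>0,\qquad\delta\le H^2,
\end{equation}
with a real constant $\theta$. Put $\zeta=\re\big(\exp(-\lambda t-\ii\theta)z_\lambda\big)$. Then $|\zeta|\le|z|$, and on that interval
\begin{equation}\label{eq:growth}
\dot\zeta\ge H-|p|\ge\frac{H^2-|p|^2}{2H}\ge\frac{\delta-|p|^2}{2H}=-\frac{\dot\varrho}{2\varrho H(\varrho)}.
\end{equation}
We now choose the data so that, by \eqref{eq:growth}, $z$ is unbounded whenever $\varrho\to0$.

\emph{Polynomial case.} Take $\lambda\in Z_0$ that is a sum of elements of $\Lambda_0$, and arrange the list so that $\lambda=\mu_1+\dots+\mu_d$. By appending a conjugate pair to the sum we may assume $d\ge2$. Put
\[
\Omega_i=0,\qquad\delta=\varrho^{2d},\qquad\rho_\lambda=k^{d/2}q_1\cdots q_d.
\]
Then \eqref{eq:lock} holds for all time with $H=\varrho^d$. By \eqref{eq:growth} the function $\zeta-\varrho^{-d}/(2d)$ is non-decreasing. Hence $\varrho\to0$ forces $|z|\to\infty$.

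\emph{Smooth case.} Take any imaginary $\lambda\in Z_0$, and arrange that $\mu_1=\mu_2$. For $j\ge1$ let $I_j=[4^{-j},2\cdot4^{-j}]$. Choose smooth functions $\chi_j$ with pairwise disjoint compact supports in $(0,\infty)$ and with $\chi_j=1$ on $I_j$. Put $\Omega_i=0$ for $i\ne2$, and
\[
\Omega_2(\varrho)=\sum_j\frac{\operatorname{Im}\lambda}{n_j}\chi_j(\varrho),\qquad
\rho_\lambda(q)=\sum_j\varepsilon_j\chi_j(\varrho)\Big(\frac{k\,\bar q_1q_2}{\varrho^2}\Big)^{n_j}.
\]
Choose first the positive integers $n_j$, and then a sequence $\varepsilon_j>0$ decreasing to $0$, so that the $j$th term of each series has $C^j$ norm at most $2^{-j}$ as a function of $q$. Both sums are then smooth and vanish to infinite order at $0$. Lemma~\ref{lem:minorant} provides $\delta$, positive on $(0,\infty)$, with $\delta\le\varepsilon_j^2$ on $I_j$. It vanishes to infinite order at $0$, so $\delta(|q|)$ is smooth.

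While $\varrho\in I_j$, the number $k\bar q_1q_2/\varrho^2$ has modulus $1$ and rotates at the rate $\operatorname{Im}\lambda/n_j$. So \eqref{eq:lock} holds there with $H=\varepsilon_j$. If $\varrho\to0$, then for each large $j$ there is a time interval during which $\varrho$ stays in $I_j$ and passes from its upper end to its lower end. By \eqref{eq:growth}, $\zeta$ increases on that interval by at least $(\log2)/(2\varepsilon_j)$. Hence $z$ is unbounded.

In both cases no trajectory from the chosen initial states tends to the origin, and these states accumulate at the origin.\qed

\subsection{Prescribed connection and damping}
We prove Theorem~\ref{thm:fixed}. For part 1, let $V$ be a $C^1$ solution with $V^*$ positive definite. By \eqref{eq:pde1}, $V$ is constant along the horizontal lifts of the segment from $y$ to $0$. These lifts join each point near the origin to a point of the fibre $y=0$, where $V=V^*$. Therefore $V\ge0$, and $V$ vanishes exactly on the section $\mathcal S$ obtained by transporting the origin along the segments. In particular $dV=0$ on $\mathcal S$.

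At the point of $\mathcal S$ over $y\ne0$ we thus have $dV^*=\phi^*d\tilde V$, which is non-zero because $W(y)<0$. By \eqref{eq:pde2} the target projects there to $\tilde g+gv$ for some $v$. So \eqref{eq:decay} gives
\[
\nabla\tilde V^Tgv=-\langle dV^*,\Delta\,dV^*\rangle<0.
\]
Hence $g^T\nabla\tilde V\ne0$ for all small $y\ne0$. Since $g$ has constant rank less than $n$, there is a continuous unit vector field $\nu$ near $0$ with $g^T\nu=0$. The homotopy $(1-t)\nabla\tilde V+t\nu$ has no zero on a small sphere, so $\nabla\tilde V$ has index $0$. But $\nabla\tilde V^T(-\tilde g)>0$ on that sphere, so $\nabla\tilde V$ has the index of $-\tilde g$, which is $1$ by Theorem~\ref{thm:facts}(3). This is a contradiction.

For part 2, a smooth solution satisfies $YV^*=b$ for every $(Y,b)\in\mathcal L$, so \eqref{eq:compat} is necessary. Conversely, under \eqref{eq:compat} the rule $\theta_x(Y(x))=b(x)$ defines a linear form on $E_x$. Choose $(Y_i,b_i)\in\mathcal L$ such that the $Y_i$ are a frame of $E$ near $0$. This frame shows that $E$ is involutive and that $\theta$ is smooth. The definition of the bracket gives
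\[
Y_i\theta(Y_j)-Y_j\theta(Y_i)-\theta([Y_i,Y_j])=0,
\]
so $\theta$ is closed on each leaf. The solutions are therefore the functions $V^*=U_0+\chi(x'')$, where
\[
U_0(x',x'')=\int_0^1\theta_{(tx',x'')}(x',0)\,dt
\]
and $\chi$ is any smooth function with $\chi(0)=0$.

Suppose that $V^*$ is positive definite. Since $V^*(0,x'')=\chi(x'')$, we have $d\chi(0)=0$. So $V^*$ and $U_0$ have the same values and first derivatives on $x''=0$. If $L>0$ bounds the Hessian of $V^*$ near $0$, then for small $x$
\[
0\le V^*\big(x-\nabla V^*(x)/L\big)\le V^*(x)-|\nabla V^*(x)|^2/(2L).
\]
This is Glaeser's inequality \cite{Gla}, and on $x''=0$ it gives \eqref{eq:pos}. Conversely, \eqref{eq:pos} and Taylor's formula give, for some $L>0$,
\[
U_0(x',x'')\ge U_0(x',0)-\sqrt{C\,U_0(x',0)}\,|x''|-L|x''|^2\ge\tfrac12U_0(x',0)-\big(\tfrac C2+L\big)|x''|^2.
\]
So $\chi=(\frac C2+L+1)|x''|^2$ makes $V^*$ positive definite.\qed

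\begin{remark}
Hypothesis (C) cannot be replaced by (A) in Theorem~\ref{thm:main}(iv). Take $\dot y=-y$, $\dot z=-2z+y^2$, with no inputs, so that (A) and (ii) hold. For a solution as in (iv), the zero set of $V\ge0$ would be the graph of a $C^2$ map $\sigma$, as in the proof of part 1 above. By \eqref{eq:decay} we would have $\dot V\le0$, so the graph would be invariant. But $-y\sigma'=-2\sigma+y^2$ has no $C^2$ solution, as the terms of degree two show.
\end{remark}

\begin{remark}
In the inputs of \eqref{eq:nf}, the stabilizing feedback of Theorem~\ref{thm:main} is always
\[
v=-\varepsilon g^T\nabla\tilde V+K_1e,\qquad w=\kappa(z)+K_2e.
\]
Under (B), $\kappa$ is linear and $e$ and $V$ are polynomials in $(y,z)$, with $e$ obtained by solving $d$ systems of linear equations. The new Lyapunov function satisfies $\dot V^*\le-c|x|^{2d}$ with the same $d$. The construction can therefore be repeated along a tower of quotients, provided that the conditions on the zeros hold at each level.
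\end{remark}

\section{Conclusion}\label{sec:conc}
Under each of the hypotheses (A), (B) and (C), the only obstruction to lifting a local Lyapunov function through a quotient is an unstable zero that fails the Hautus test. This holds for critical quotients and for unstable fibre dynamics. Under (C) the lift also solves the matching equations of \cite{CNW}, with a dissipative tensor in place of the Euclidean one. When an imaginary zero resonates with the quotient, the spectra no longer guarantee stabilizability, and outside hypothesis (A) we have no criterion for an individual system. We also leave open whether the objects in Theorem~\ref{thm:main}(iv) can be taken $C^\infty$ when $\Lambda\neq\emptyset$, and what survives when the feedback of the quotient is only continuous.

\end{document}
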